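# Hop-Count Rounding and Entropic Optimal Transport in Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a random graph that connects points of a manifold lying within distance $h$, counting hops gives geodesic distances rounded up to a multiple of $h$. The guarantees for Optimal Transport (OT) computed from hop counts accordingly contain an error of order $h$. We show that, for large groups of nodes, this error is created by the entropic regularization $\epsilon$: unregularized OT reduces it to $O(h^2)$. We prove a general result, uniform in $\epsilon\ge0$, which replaces a rounded cost by an explicit effective cost and needs no regularity of the transport map. We then apply it to graphs with $N$ nodes in dimension $k$. This gives the bias of the hop-count estimator, and a closed-form correction with error $O(h^2+(Nh^k)^{-2/(k+1)})$ for every $\epsilon$. No estimator can improve the term $h^2$. Up to a logarithm, the phenomenon starts at groups of size $h^{-k/2}$.

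## 1 Introduction

Unweighted graphs often stand in for geometric data whose coordinates are not available, as in sensor networks. Keriven [12] proposed to compare two groups of nodes of such a graph by **Optimal Transport**. He proved that, in several random graph models, the result approximates an OT distance between the hidden positions.

We consider his model with **local kernels**. The $N$ nodes have latent variables on an unknown $k$-dimensional manifold, and are adjacent when these lie within distance $h$. The geodesic distance $d$ is estimated by $\hat d=h\,\mathrm{SP}$, where $\mathrm{SP}$ is the number of edges of a shortest path. The cost $C=f(d)$ is estimated by $\hat C=f(\hat d)$, and the entropic OT distance $\mathcal W_\epsilon^C$ by $\mathcal W_\epsilon^{\hat C}$. For every $\epsilon\ge0$, the error bound of [12, Cor. 1] has the form
$$h+\Big(\frac{\log N}{Nh^k}\Big)^{1/k}.$$
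The second term accounts for the detours of shortest paths, and shrinks as nodes are added. The first does not, since $\hat d$ is always a multiple of $h$. This rounding is upward, by $h/2$ on average, so it does not cancel in sums.

**Does the OT distance really pay for this rounding?** We show that it pays only through the regularization. A transport plan can select pairs whose distance falls just below a multiple of $h$, and for those pairs the hop count is almost exact. Such pairs can carry nearly all the mass, with both marginals respected, at an extra transport cost $O(h^2)$. But selecting them costs entropy. For instance, for $f(t)=t$ and two large separated groups, we obtain
$$\mathcal W_\epsilon^{\hat C}-\mathcal W_\epsilon^{C}=\epsilon\log\frac{h/\epsilon}{1-e^{-h/\epsilon}}+O\big(h^2+(Nh^k)^{-\frac2{k+1}}\big)$$
uniformly in $\epsilon$. The main term vanishes at $\epsilon=0$ and is close to $h/2$ for $\epsilon\gg h$. Subtracting half a hop therefore removes the bias in one regime and creates a bias in the other.

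**Outline.** Sec. 2 gives the background and assumptions. In Sec. 3 we prove a deterministic result on entropic OT with rounded costs, valid on any closed manifold, cut locus included. In Sec. 4 we apply it to random graphs, and obtain the bias of the estimator, a correction that works for all $\epsilon$, and the error of the transport plan. Sec. 5 contains lower bounds.

**Related work.** Hop counts are a classical estimator of latent distances, see Arias-Castro et al. [1], who identify the additive error $h$ as a limitation of the method. The detour rate $(Nh^k)^{-2/(k+1)}$ is due to Díaz et al. [6] for uniform points in a square, see also [5]. Thm. 2 below adapts it to manifolds. Inserted into the stability bound of [12], it gives an OT error $h+(Nh^k)^{-2/(k+1)}$, the best that we know how to derive from earlier work in this model.

Dani et al. [5] remove the term $h$ for individual distances by also counting common neighbors. This relies on uniform sampling of a known domain, whereas here the manifold is unknown and the density of the auxiliary nodes is only bounded below. Huang et al. [11] estimate distances on unknown manifolds for locally bi-Lipschitz link functions, which excludes local kernels. OT with hop counts also appears in the study of Ollivier curvature [10]. Homogenization of OT on periodic graphs [8] identifies a leading-order limit, while we study the next order.

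Our proof borrows two ideas. Resampling a plan locally, with a second-order cost and an entropy controlled by data processing, comes from the study of small regularization [2, 3, 7]. Noise that is uniform modulo the quantization step is the basis of dithering [9]. We are not aware of earlier results on the interaction between rounding and regularization in OT.

**Notations.** We write $\lceil t\rceil_h=h\lceil t/h\rceil$ and $\rho(t)=\lceil t\rceil_h-t\in[0,h)$. A random variable $U$ is *uniform modulo $h$* if $\mathrm{frac}(U/h)$ is uniform on $[0,1)$. Functions act entrywise on matrices. The positive constants $K,\kappa$, and those hidden in $\lesssim$ and $O(\cdot)$, may change from line to line. They depend only on the manifold, on $f$ and on the constants in the assumptions, and **never on $\epsilon$**.

## 2 Background

For probability measures $\alpha,\beta$, a cost $c$ and $\epsilon\ge0$, the regularized OT distance [4] is
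$$\mathcal W_\epsilon^c(\alpha,\beta)=\min_{P\in\Pi(\alpha,\beta)}\int c\,dP+\epsilon\,\mathrm{KL}(P|\alpha\otimes\beta),$$
where $\Pi(\alpha,\beta)$ is the set of couplings. Directly from the definition,
$$\inf(c'-c)\le\mathcal W_\epsilon^{c'}-\mathcal W_\epsilon^{c}\le\sup(c'-c).\tag{1}$$
For $\epsilon>0$ and bounded $c$, the optimal plan is $P^c=e^{(\varphi\oplus\psi-c)/\epsilon}\alpha\otimes\beta$, where
$$\varphi(x)=-\epsilon\log\int e^{(\psi(y)-c(x,y))/\epsilon}\beta(dy)\tag{2}$$
and symmetrically for $\psi$ [13].

Let $\mathcal M$ be a compact connected smooth submanifold of a Euclidean space, without boundary, of dimension $k\ge2$. Densities and integrals refer to its Riemannian volume. Take $Z=(\xi,\eta)\in\mathcal M^2$ with $d_0=d(\xi,\eta)>0$. Let $p,p'$ be the outward unit tangents at the two ends of a minimizing geodesic. For a tangent vector $w=(u,v)$ with $\|w\|\le1$, put $\lambda=\langle p,u\rangle+\langle p',v\rangle$. The second variation of energy gives $d(\exp_Zw)^2\le d_0^2+2d_0\lambda+K\|w\|^2$, see [15, Chap. 10]. Hence
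$$d(\exp_Zw)\le d_0+\lambda+K\|w\|^2/d_0.\tag{3}$$

The true cost is $c=f(d)$, where **$f$ is nondecreasing, of class $C^2$, and $f'(0)=0$**. We call the two groups *separated* if their distance is bounded below by a constant. In that case the condition $f'(0)=0$ can be dropped, because $f$ can be modified near $0$.

Since $0\le f'(d_0)\le Kd_0$, inequality (3) gives $c(\exp_Zw)\le c(Z)+f'(d_0)\lambda+K\|w\|^2$. This also holds for $d_0=0$. So $c$ is *semiconcave*, by which we mean that it is $K$-Lipschitz and that $w\mapsto c(\exp_Zw)-K\|w\|^2$ is concave on a ball of fixed radius, for every $Z$. Outside the diagonal and the cut locus, which are null sets, $\langle\nabla c(Z),w\rangle=f'(d_0)\lambda$.

The graph has $N$ nodes with latent variables in $\mathcal M$. Two nodes are adjacent when their *Euclidean* distance is at most $h$, and only the graph and $h$ are known. The target groups $x_1,\dots,x_n$ and $y_1,\dots,y_m$ carry uniform weights $\alpha,\beta$, with $n\le m$ and $n+m\le N/2$. Define
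$$\theta_N=(Nh^k)^{-\frac2{k+1}},\qquad\omega_g(r)=r^{-k}\iint_{d(x,x')\le r}|g(x)-g(x')|\,dx\,dx'.$$
From Sec. 4 on, we assume the following for a constant $L$.

- **(A1)** The auxiliary nodes are i.i.d., independent of the targets, with density at least $1/L$.
- **(A2)** $(h+\theta_N)\log N\to0$ as $N\to\infty$.
- **(A3)** Each target group is an i.i.d. sample from its own density $g$, with $g\le L$ and $\omega_g(r)\le Lr$ for all $r$.

Assumption (A3) covers Lipschitz densities, and uniform densities on regions with piecewise smooth boundary. The two groups may overlap and need not be independent of each other.

## 3 Rounding in Regularized OT

The effect of rounding is described by the soft minimum of $t\mapsto at$ over $[0,1]$:
$$b_\epsilon(a)=-\epsilon\log\int_0^1e^{-at/\epsilon}dt=\frac a2-\epsilon\log\frac{\sinh(a/2\epsilon)}{a/2\epsilon},\qquad b_0(a)=\min(a,0).$$
This function is $1$-Lipschitz, and elementary estimates give
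$$b_\epsilon(a)\ge\frac a2-\frac{a^2}{24\epsilon}\quad(a\in\mathbb R),\qquad\epsilon\log\Big(1+\frac a{2\epsilon}\Big)\le b_\epsilon(a)\le\epsilon\log\Big(1+\frac a\epsilon\Big)\quad(a\ge0).\tag{4}$$
It appears through the following simple case, in which the marginal constraints cost nothing.

**Proposition 1.** *Let $Q=Q_1\otimes Q_2$ be a product probability measure. Let $U$ depend on the first factor and $V$ on the second, both uniform modulo $h$. For all $a,t\in\mathbb R$ and $\epsilon>0$,*
$$\min_P\ \mathbb E_P[a\rho(t+U+V)]+\epsilon\,\mathrm{KL}(P|Q)=b_\epsilon(ah),$$
*where $P$ ranges over all probability measures. The minimizer has marginals $Q_1$ and $Q_2$.*

*Proof.* By the Gibbs variational principle, the minimizer has density proportional to $e^{-a\rho(t+U+V)/\epsilon}$, and the minimum is $-\epsilon\log$ of the normalizing constant. Conditionally on either factor, $\rho(t+U+V)$ is uniform on $[0,h)$. So both conditional expectations of this exponential equal the constant $e^{-b_\epsilon(ah)/\epsilon}$. ∎

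To use this locally, we need a noise that is uniform modulo $1$ in every direction at once. The next lemma is proved in App. A.1.

**Lemma 1.** *There is a smooth radial probability density $\phi$ on $\mathbb R^k$, positive on the closed unit ball and supported in a ball of some radius $R$, such that $\langle p,\zeta\rangle$ is uniform modulo $1$ for $\zeta\sim\phi$ and every unit vector $p$.*

To *blur* a point $x$ at scale $r$ is to draw $\xi=\exp_x(r\zeta)$ with $\zeta\sim\phi$. For small $r$, writing $\phi$ also for the radial profile, the density of $\xi$ is
$$q(x,\xi)=(1+O(r^2))\,r^{-k}\phi(d(x,\xi)/r).\tag{5}$$
When $x\sim\alpha$, we denote by $\alpha^r$ the law of $\xi$, and by $\alpha_\xi$ the law of $x$ given $\xi$. For a unit vector $p$ at $\xi$ and $t\in[0,1]$, consider the stripes
$$S_\xi(p,t)=\{\exp_\xi u:\ \|u\|\le Rr,\ \mathrm{frac}(\langle p,u\rangle/h)<t\}.$$
We measure how evenly $\alpha$ is spread by
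$$M_r(\alpha)=\sup_x\frac{\alpha(\mathcal B(x,r))}{r^k},\qquad D_\alpha(\xi)=\sup_{p,t}|\alpha_\xi(S_\xi(p,t))-t|,\qquad\mathrm{disc}_r(\alpha)=\int D_\alpha\,d\alpha^r,$$
where $\mathcal B(x,r)$ is the geodesic ball. Note that $M_r(\alpha)\gtrsim1$. We can now state the general result.

**Theorem 1.** *Let $\alpha,\beta$ be finitely supported probability measures on $\mathcal M$. Suppose that, on the product of their supports, $\hat d\ge0$ satisfies*
$$\lceil d-s\rceil_h\le\hat d\le\lceil d+s\rceil_h\tag{6}$$
*for some $s\in[0,h]$. Let $B:\mathcal M^2\to\mathbb R$ be $Lh$-Lipschitz, and for $\tau\in[-1,1]$ set*
$$\hat c_\tau=f(d)+\tau\big(f(\hat d)-f(d)\big)+B,\qquad\bar c_\tau=f(d)+b_\epsilon\big(\tau hf'(d)\big)+B.$$
*Let $r$ be a positive multiple of $h$, smaller than a constant $r_0$, and put*
$$\mathcal E=s+r^2\big(M_r(\alpha)+M_r(\beta)\big)+h\big(\mathrm{disc}_r(\alpha)+\mathrm{disc}_r(\beta)\big).$$
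*Then, for all $\epsilon\ge0$,*
$$\big|\mathcal W_\epsilon^{\hat c_1}(\alpha,\beta)-\mathcal W_\epsilon^{\bar c_1}(\alpha,\beta)\big|\le K\mathcal E.\tag{7}$$
*Moreover, $\mathcal W_\epsilon^{\hat c_\tau}(\alpha,\beta)\ge\mathcal W_\epsilon^{\bar c_\tau}(\alpha,\beta)-K\mathcal E$ for all $\tau\in[-1,1]$.*

The main case is $\tau=1$ and $B=0$. The rounded cost $f(\hat d)$ then behaves like $f(d)+b_\epsilon(hf'(d))$, although the two differ by order $h$ at most pairs. We will use $B$ to correct the bias, and $\tau$ to study the plan.

*Proof of Theorem 1.* Both sides are continuous at $\epsilon=0$, so we take $\epsilon>0$. We use the following lemma, proved in App. A.2, which says that blurring has a second-order effect.

**Lemma 2.** *Let $\bar c$ be semiconcave, and differentiable outside the diagonal and the cut locus. Let $\alpha,\beta$ be any probability measures, $r$ small, $\epsilon>0$, and $M=M_r(\alpha)+M_r(\beta)$.*

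*(i) Let $Z=(\xi,\eta)$ follow the optimal plan for $\mathcal W_\epsilon^{\bar c}(\alpha^r,\beta^r)$. Given $Z$, let $(x,y)$ follow any coupling of $\alpha_\xi$ and $\beta_\eta$. Then $\mathbb E\langle\nabla\bar c(Z),(\log_\xi x,\log_\eta y)\rangle\le KMr^2$.*

*(ii) $|\mathcal W_\epsilon^{\bar c}(\alpha^r,\beta^r)-\mathcal W_\epsilon^{\bar c}(\alpha,\beta)|\le KMr^2$.*

**Step 1: setup.** The function $\bar c_\tau-c$ is $O(h)$-Lipschitz. Mollifying it at scale $h$ changes it by $O(h^2)$, and yields a gradient $O(h)$ and a Hessian $O(1)$. By (1), we may therefore replace $\bar c_\tau$ by a cost $\bar c$ to which Lemma 2 applies, with $\bar c=\bar c_\tau+O(h^2)$ and $\nabla(\bar c-c)=O(h)$.

Below, $Z=(\xi,\eta)$ always has a density, so it avoids the diagonal and the cut locus. Define $d_0,p,p'$ as in Sec. 2 and put $a=f'(d_0)$. For $x\sim\alpha_\xi$ and $y\sim\beta_\eta$, write $(x,y)=\exp_Zw$ with $w=(u,v)$ and $\|u\|,\|v\|\le Rr$.

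Let $T=\mathrm{frac}(\langle p,u\rangle/h)$ and $F(t)=\alpha_\xi(T<t)$. Draw $T'$ uniformly in $[F(T),F(T+)]$, and set $U=\langle p,u\rangle+h(T'-T)$. Then $T'$ is uniform on $[0,1]$ and $|T'-T|\le D_\alpha(\xi)$. Thus $U$ is uniform modulo $h$. Construct $V$ from $y$ in the same way. Let $Q_Z$ be the law under which $(x,U)$ and $(y,V)$ are independent. With $\ell=d_0+U+V$, we have
$$|\ell-d_0-\lambda|\le hD,\qquad D=D_\alpha(\xi)+D_\beta(\eta).\tag{8}$$

**Step 2: upper bound for $\tau=1$.** Let $\mu=s+hD+Kr^2/d_0$, which depends only on $Z$. By (3) and (8), $d(x,y)+s\le\ell+\mu$. Then (6) gives
$$\hat d-d_0\le\lceil\ell+\mu\rceil_h-d_0\le\lambda+2\mu+\rho(\ell+\mu).$$
Since $|\hat d-d_0|\lesssim r$, we have $f(\hat d)=f(d_0)+a(\hat d-d_0)+O(r^2)$. Using $0\le a\le Kd_0$ and $h\le r$, we get
$$\hat c_1(x,y)\le\bar c(Z)+\langle\nabla\bar c(Z),w\rangle+\big[a\rho(\ell+\mu)-b_\epsilon(ah)\big]+K(r^2+s+hD).\tag{9}$$

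Draw $Z$ from the optimal plan $\gamma$ for $\mathcal W_\epsilon^{\bar c}(\alpha^r,\beta^r)$. Then draw $(x,U,y,V)$ from the minimizer $P_Z$ of Prop. 1, applied to $Q_Z$ with $t=d_0+\mu$. Given $Z$, we still have $x\sim\alpha_\xi$ and $y\sim\beta_\eta$. So the law $P$ of $(x,y)$ belongs to $\Pi(\alpha,\beta)$. By the chain rule and data processing,
$$\mathrm{KL}(P|\alpha\otimes\beta)\le\mathrm{KL}(\gamma|\alpha^r\otimes\beta^r)+\mathbb E\,\mathrm{KL}(P_Z|Q_Z).$$
Multiply this by $\epsilon$ and add the expectation of (9). By Prop. 1, the bracket in (9) cancels $\epsilon\,\mathbb E\,\mathrm{KL}(P_Z|Q_Z)$. Lemma 2(i) bounds the gradient term, and $\mathbb ED=\mathrm{disc}_r(\alpha)+\mathrm{disc}_r(\beta)$. Hence
$$\mathcal W_\epsilon^{\hat c_1}(\alpha,\beta)\le\mathcal W_\epsilon^{\bar c}(\alpha^r,\beta^r)+K\mathcal E,$$
and Lemma 2(ii) gives the upper bound.

**Step 3: lower bound, up to a defect.** Inequality (3) has no converse near the cut locus, so we keep track of the gap. By semiconcavity,
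$$G_Z(w)=c(Z)+\langle\nabla c(Z),w\rangle-c(\exp_Zw)+K\|w\|^2$$
is convex and nonnegative, with $G_Z(0)=0$. Define
$$\Gamma(Z)=\sup_{\|w\|\le2Rr}G_Z(w),\qquad\sigma(Z)=\sup_{\|w\|\le2Rr}|d(\exp_Zw)-d_0-\lambda|.$$
A Taylor expansion of $f$ gives $a\sigma\le\Gamma+Kr^2$. Now take $\mu=s+hD+\sigma$. By (8), $|d(x,y)-\ell|\le\mu-s$, so (6) yields
$$\rho(\ell-\mu)-2\mu\le\hat d-d\le\rho(\ell+\mu)+2\mu.$$
Since $f(\hat d)-f(d)=a(\hat d-d)+O(r^2)$, it follows that
$$\hat c_\tau(x,y)\ge c(x,y)+B(Z)+\tau a\,\rho\big(\ell-\mathrm{sign}(\tau)\mu\big)-2\Gamma(Z)-K(r^2+s+hD).\tag{10}$$

Draw $(x,y)$ from the optimal plan $P$ for $\hat c_\tau$. Blur the two points independently to get $Z$, with law $\gamma$. Generate $U,V$ by the same rule as in Step 1, and let $P_Z$ be the law of $(x,U,y,V)$ given $Z$. The same operations applied to $\alpha\otimes\beta$ give $Z\sim\alpha^r\otimes\beta^r$ and the conditional law $Q_Z$. Therefore
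$$\mathrm{KL}(P|\alpha\otimes\beta)=\mathrm{KL}(\gamma|\alpha^r\otimes\beta^r)+\mathbb E\,\mathrm{KL}(P_Z|Q_Z).$$
The noise is centered and $c$ is semiconcave, so $\mathbb Ec(x,y)\ge\mathbb Ec(Z)-Kr^2$. Take expectations in (10) and apply Prop. 1 conditionally on $Z$. We obtain
$$\mathcal W_\epsilon^{\hat c_\tau}(\alpha,\beta)\ge\mathbb E\big[\bar c(Z)-2\Gamma(Z)\big]+\epsilon\,\mathrm{KL}(\gamma|\alpha^r\otimes\beta^r)-K\mathcal E.\tag{11}$$

**Step 4: removing the defect.** Where $\Gamma$ is large, $c$ has a concave ridge, and further blurring lowers the cost. Blur both points of $Z$ again at scale $\Lambda r$, with $\Lambda\ge4R$, to get $Z'=\exp_Zw'$. Put $t=4R/\Lambda$. For $\|w\|\le2Rr$, convexity gives $G_Z(w)\le tG_Z(w/t)$. Next, $G_Z(w/t)$ is at most the average of $G_Z$ over the ball with center $w/t$ and radius $\Lambda r/2$. That ball lies in $\{\|w'\|\le\Lambda r\}$, where the density of $w'$ is at least $\kappa(\Lambda r)^{-2k}$. Hence
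$$\Gamma(Z)\le(K_1/\Lambda)\,\mathbb E[G_Z(w')\mid Z],$$
with $K_1$ depending only on $k$ and $\phi$. Fix $\Lambda=\max(4R,2K_1)$, and take $r_0$ small accordingly. Since $w'$ is centered,
$$\mathbb E[\bar c(Z')\mid Z]\le\bar c(Z)-\mathbb E[G_Z(w')\mid Z]+Kr^2\le\bar c(Z)-2\Gamma(Z)+Kr^2.$$
Blurring does not increase the relative entropy. So the right side of (11) is at least $\mathcal W_\epsilon^{\bar c}((\alpha^r)^{\Lambda r},(\beta^r)^{\Lambda r})-K\mathcal E$. Finally $M_{\Lambda r}(\alpha^r)\lesssim M_r(\alpha)$, and likewise for $\beta$. Two applications of Lemma 2(ii) finish the proof. ∎

## 4 Local kernels

We return to the graph, under (A1)–(A3). Write $d_{ij}=d(x_i,y_j)$, $\hat d_{ij}=h\,\mathrm{SP}(x_i,y_j)$, $C=f(d)$ and $\hat C=f(\hat d)$. We first check that hop counts satisfy (6), that is, that the detours act *inside* the rounding. The proof, in App. A.3, follows the thin-strip argument of [6].

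**Theorem 2.** *For large $N$, each of the following holds with probability at least $1-N^{-2}$.*

*(i) For all $i,j$, $\ \lceil d_{ij}-Kh^2\rceil_h\le\hat d_{ij}\le\lceil d_{ij}+K\theta_N\rceil_h$.*

*(ii) If the groups are separated and all latent variables are independent with densities at most $L$, then $\hat d_{ij}\ge d_{ij}+\kappa\theta_N-Kh^2$ for all $i,j$.*

We also need random groups to be evenly spread across stripes. This is proved in App. A.4.

**Lemma 3.** *Let $\alpha$ be the empirical measure of $n$ i.i.d. points with density $g\le L$. Let $r\le r_0$ be a multiple of $h$ with $nr^k\ge\log N$. For large $N$, with probability at least $1-N^{-2}$,*
$$M_r(\alpha)\lesssim1,\qquad\mathrm{disc}_r(\alpha)\lesssim\omega_g(Rr)+r^2+\sqrt{\frac{\log N}{nr^k}}.$$

Thm. 1 suggests the **corrected cost**
$$\tilde C=f(\hat d)-b_\epsilon\big(hf'(\hat d)\big).\tag{12}$$
It is computed entrywise from the hop counts, and can be passed to any OT solver. It equals $\hat C$ at $\epsilon=0$, and amounts to subtracting half a hop when $\epsilon\gg h$. The following is our main result.

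**Theorem 3.** *Define*
$$\delta_N=\Big(\frac{h^2\log N}{n}\Big)^{\frac2{k+4}},\qquad E_N=h^2+\theta_N+\delta_N.$$
*For large $N$, with probability at least $1-1/N$, simultaneously for all $\epsilon\ge0$,*
$$\big|\mathcal W_\epsilon^{\hat C}-\mathcal W_\epsilon^{C+b_\epsilon(hf'(d))}\big|\lesssim E_N\qquad\text{and}\qquad\big|\mathcal W_\epsilon^{\tilde C}-\mathcal W_\epsilon^{C}\big|\lesssim E_N.$$
*In particular, the uncorrected estimator satisfies $|\mathcal W_0^{\hat C}-\mathcal W_0^C|\lesssim E_N$.*

*Proof.* By Thm. 2, condition (6) holds with $s=K(h^2+\theta_N)$. If $s>h$ or $\delta_N>h$, then $E_N\gtrsim h$ and the claims follow from (1).

Otherwise take $r=\lceil\sqrt{\delta_N}\rceil_h$. Then $r^2\lesssim h^2+\delta_N$ and
$$nr^k\ge n\delta_N^{k/2}=(h/\delta_N)^2\log N\ge\log N.$$
Lemma 3 gives $M_r(\alpha)\lesssim1$ and $h\,\mathrm{disc}_r(\alpha)\lesssim hr+\delta_N$, and the same for $\beta$. Thus $\mathcal E\lesssim E_N$.

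The first claim is (7) with $B=0$. For the second, take $B=-b_\epsilon(hf'(d))$, which is $O(h)$-Lipschitz. Then $\bar c_1=C$ and $\hat c_1=\tilde C+O(h^2)$. ∎

When $n\ge h^{-k-2}\log N$, the error is $O(h^2+\theta_N)$. The table compares this with the earlier bounds, omitting logarithms. In the last row, the best radius is $h=N^{-1/(2k+1)}$, for which groups of size $o(N)$ suffice.

| Bound | Error | At the best $h$ | For $k=2$ |
|---|---|---|---|
| [12, Cor. 1] | $h+(Nh^k)^{-1/k}$ | $N^{-1/(2k)}$ | $N^{-1/4}$ |
| (1) with sharp detours | $h+\theta_N$ | $N^{-2/(3k+1)}$ | $N^{-2/7}$ |
| Thm. 3 | $h^2+\theta_N$ | $N^{-2/(2k+1)}$ | $N^{-2/5}$ |

Much smaller groups already beat the rounding. If $\theta_N=o(h)$, the error is $o(h)$ as soon as $n\gg h^{-k/2}\log N$. The spacing within a group can then be almost $\sqrt h$, far larger than the radius. This conclusion holds for *any* fixed bounded target densities, since the only extra term in the proof is $h\,\omega_g(Rr)$, and $\omega_g(0+)=0$ for all $g\in L^1$.

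We next determine the order of the error without the correction.

**Corollary 1.** *Suppose that $f'>0$ on $(0,\infty)$ and that the conditions of Thm. 2(ii) hold. Put $A_\epsilon=\epsilon\log(1+h/\epsilon)+\theta_N$, with $A_0=\theta_N$. With probability at least $1-2/N$, for all $\epsilon\ge0$,*
$$\kappa A_\epsilon-K(h^2+\delta_N)\le\mathcal W_\epsilon^{\hat C}-\mathcal W_\epsilon^C\le KA_\epsilon+K(h^2+\delta_N).$$

*Proof.* Thm. 3, (1) and (4) give the upper bound, and the lower bound $\kappa\epsilon\log(1+h/\epsilon)-KE_N$. Thm. 2(ii) and (1) give a second lower bound $\kappa\theta_N-Kh^2$. Average the two lower bounds, with a small constant weight on the first. ∎

For the cost $d$ itself, both the value and the plan have explicit errors.

**Corollary 2.** *Let $f(t)=t$ and let the groups be separated. On the event of Thm. 3, for all $\epsilon>0$, we have $\mathcal W_\epsilon^{\hat C}-\mathcal W_\epsilon^C=b_\epsilon(h)+O(E_N)$ and*
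$$\mathrm{KL}(P^C|P^{\hat C})=\log\frac{\sinh(h/2\epsilon)}{h/2\epsilon}+O\Big(\frac{E_N}\epsilon+\frac h\epsilon\sqrt{\frac{E_N}\epsilon}\Big).$$

*Proof.* The first claim holds because $b_\epsilon(hf'(d))$ is constant. Put $X=\langle P^C,\hat C-C\rangle$. The exponential form of the optimal plans gives
$$\epsilon\,\mathrm{KL}(P^C|P^{\hat C})=X-(\mathcal W_\epsilon^{\hat C}-\mathcal W_\epsilon^C).$$
Use $P^C$ as a competitor for the cost $C+\tau(\hat C-C)$. As in the proof of Thm. 3, the last claim of Thm. 1 holds with $E_N$ in place of $\mathcal E$. Together with (4), it gives
$$\tau X\ge b_\epsilon(\tau h)-KE_N\ge\frac{\tau h}2-\frac{\tau^2h^2}{24\epsilon}-KE_N.$$
Taking $\tau=\pm\min(1,\sqrt{\epsilon E_N}/h)$ yields $|X-h/2|\lesssim E_N+h\sqrt{E_N/\epsilon}$. We conclude with the formula for $b_\epsilon$. ∎

**Illustration.** When $E_N=o(h)$ and $\epsilon/h$ is fixed, Cor. 2 gives the following limits. The value and the plan become accurate at opposite ends, because the plan has to distort itself in order to avoid the rounding.

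| $\epsilon/h$ | $0.01$ | $0.1$ | $1$ | $10$ |
|---|---|---|---|---|
| $(\mathcal W_\epsilon^{\hat C}-\mathcal W_\epsilon^C)/h$ | $0.046$ | $0.230$ | $0.459$ | $0.496$ |
| $\mathrm{KL}(P^C\vert P^{\hat C})$ | $45.4$ | $2.70$ | $0.041$ | $0.0004$ |

## 5 Lower bounds

Cor. 1 shows that $\theta_N$ is a real error of the hop-count estimator. We now examine the two other terms of $E_N$.

### 5.1 No estimator improves on $h^2$

Edges depend on chords, while the cost depends on arcs. The graph does not determine the relation between the two.

**Theorem 4.** *Let $h\le1$. There is an embedding $\iota_h$ of the unit sphere $\mathbb S^k$ which preserves the graph of every configuration of points, and multiplies all geodesic distances by $(1-h^2/12)^{-1/2}$. It is a dilation of a fixed embedding, by a factor in $[0.8,0.9]$.*

*Consequently, take any model on $\mathbb S^k$ with separated groups, and suppose that $f'>0$ on $(0,\infty)$. For every $N$ and $\epsilon\ge0$, every estimator of $\mathcal W_\epsilon^C$ errs by at least $\kappa h^2$ with probability at least $1/2$, either in this model or in its image under $\iota_h$.*

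*Proof.* Let $\iota(x)=(x,\tfrac12xx^\top)$. For unit vectors with $\|x-y\|=t$,
$$\|\iota(x)-\iota(y)\|^2=t^2+\tfrac12\big(1-\langle x,y\rangle^2\big)=\tfrac32t^2(1-t^2/12).$$
This is increasing on $[0,2]$. So $\iota_h=[\tfrac32(1-h^2/12)]^{-1/2}\iota$ satisfies $\|\iota_h(x)-\iota_h(y)\|\le h$ if and only if $t\le h$. Letting $t\to0$ gives the factor on lengths, which is at least $1+h^2/24$. The two models produce the same graph, and by (1) their OT distances differ by at least a constant times $h^2$. ∎

The constants of Thm. 3 are uniform over these manifolds. Hence, when $N\ge h^{-2k-1}$ and $n\ge h^{-k-2}\log N$, the estimator based on (12) attains the **minimax rate $h^2$** for every $\epsilon$, over any class with uniform constants that contains the two models. At $\epsilon=0$, this is the unmodified estimator of [12].

### 5.2 Small groups

The size $h^{-k/2}$ found in Sec. 4 cannot be lowered in general.

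**Proposition 2.** *Let $f(t)=t^2$. There is a model satisfying (A1) and (A3), with $m=n$, in which for small $h$, with probability at least $1/2$,*
$$\mathcal W_0^{\hat C}-\mathcal W_0^C\gtrsim h^2+\min\big\{h,(h/n)^{\frac2{k+2}}\big\}.$$
*In particular, the error is at least $\kappa h$ when $n\le h^{-k/2}$, however large $N$ is.*

*Proof.* Let $\mathcal M$ contain the flat box $[0,4]\times[0,1]^{k-1}$. Take $x_i$ uniform in $[0,1]^k$ and $y_i=x_i+te_1$, where $t\in[2,3]$ and $\rho(t)=h/2$. Then $d_{ij}=\|y_j-x_i\|\ge1$ and $\hat d_{ij}\ge\lceil d_{ij}\rceil_h$, so $\hat C_{ij}\ge C_{ij}+\rho(d_{ij})$. Every coupling satisfies $\langle P,C\rangle=t^2+\sum_{ij}P_{ij}\|x_j-x_i\|^2$. Thus $\mathcal W_0^C=t^2$ and
$$\mathcal W_0^{\hat C}-\mathcal W_0^C\ge\frac1n\sum_i\min_jY_{ij},\qquad Y_{ij}=\|x_j-x_i\|^2+\rho(d_{ij}).$$
If $\|x_j-x_i\|\le h/4$, then $\rho(d_{ij})\ge h/4$. Hence $Y_{ij}\ge h^2/16$ for all $i,j$.

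Let $a=\min\{h/4,\kappa(h/n)^{2/(k+2)}\}$. We may assume $a\ge h^2$. On the ball $\|w\|\le\sqrt a$, the derivative of $\|w+te_1\|$ along $e_1$ lies in $[1/2,1]$. So each line parallel to $e_1$ meets the set $\{\|w\|\le\sqrt a,\ \rho(\|w+te_1\|)\le a\}$ in length $O(a^{3/2}/h)$. This gives $\mathbb P(Y_{ij}\le a)\lesssim a^{(k+2)/2}/h$ for $j\ne i$, while $Y_{ii}=h/2$. For small $\kappa$, a union bound gives $\mathbb P(\min_jY_{ij}\le a)\le1/4$. By Markov's inequality, with probability at least $1/2$, at least half of the minima exceed $a$. ∎

## 6 Conclusion and outlooks

We have shown that OT between large groups of nodes is more accurate than the hop counts from which it is computed. The rounding enters through the single function $b_\epsilon$, which gives both the bias and its correction.

Three questions remain open. First, Thm. 3 and Prop. 2 agree on the threshold $h^{-k/2}$ up to a logarithm, but their rates differ for group sizes between $h^{-k/2}$ and $h^{-k-2}$. Second, we proved optimality among all estimators only for $N\ge h^{-2k-1}$. In sparser graphs, methods that use more than hop counts may improve on $\theta_N$. Third, the costs $d^p$ with $1\le p<2$ are covered only for separated groups.

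## A Additional proofs

### A.1 Proof of Lemma 1

It suffices to treat odd $k=2j+1$, since integrating out one coordinate preserves all the required properties.

For an even function $g\in C_c^\infty(\mathbb R)$, define
$$\mathcal Tg(t)=-\frac{g'(t)}{2\pi t}=-\frac1{2\pi}\int_0^1g''(st)\,ds.$$
This function is smooth and even, with $\|\mathcal Tg\|_{C^l}\lesssim\|g\|_{C^{l+2}}$. Polar coordinates give $\int_{\mathbb R^2}\mathcal Tg(\sqrt{t^2+\|w\|^2})\,dw=g(t)$. So the radial function $\mathcal T^jg(\|\cdot\|)$ on $\mathbb R^k$ has all its one-dimensional marginals equal to $g$.

Let $\chi$ be a smooth, radial, compactly supported probability density that is positive on the closed unit ball. For $A\ge1$, let $\chi_A=A^{-k}\chi(\cdot/A)$, with marginal $g_A$. By Poisson summation,
$$\sum_{i\in\mathbb Z}g_A(t+i)=1+e_A(t),$$
where $e_A$ is even and $1$-periodic. The Fourier transform of $g_1$ decays faster than any power, so $\|e_A\|_{C^k}=O(A^{-k-1})$.

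Take a smooth even function $\vartheta$, supported in $[-1,1]$, with $\sum_i\vartheta(t+i)=1$. Set
$$\phi=\chi_A-\mathcal T^j(e_A\vartheta)(\|\cdot\|).$$
Its marginal $g_A-e_A\vartheta$ has periodization equal to $1$. The subtracted term is supported in the unit ball and is $O(A^{-k-1})$, while $\chi_A\gtrsim A^{-k}$ on that ball. For large $A$, the function $\phi$ is therefore a probability density with the required properties. ∎

### A.2 Proof of Lemma 2

(i) Let $\varphi$ be the first potential for $(\alpha^r,\beta^r)$, defined on all of $\mathcal M$ by (2). By Hölder's inequality, a soft minimum of concave functions is concave. So $\varphi$ is semiconcave with the constants of $\bar c$, whatever $\epsilon$ is. In particular $\|\nabla\varphi\|\le K$, and $\Delta\varphi\le K$ in the sense of distributions.

Since $\beta^r$ has a density, we can differentiate (2) to get $\nabla\varphi(\xi)=\mathbb E[\nabla_\xi\bar c(Z)\mid\xi]$. The law of $x$ given $Z$ depends only on $\xi$. Therefore
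$$\mathbb E\langle\nabla_\xi\bar c(Z),\log_\xi x\rangle=\iint\langle\nabla\varphi(\xi),\log_\xi x\rangle\,q(x,\xi)\,d\xi\,\alpha(dx).\tag{13}$$
Define
$$\Phi(t)=\int_t^\infty t'\phi(t')\,dt',\qquad H(\xi)=r^{-k}\int\Phi(d(x,\xi)/r)\,\alpha(dx).$$
Then $H$ is smooth and $0\le H\lesssim M_r(\alpha)$. Moreover,
$$\nabla_\xi\Phi(d(x,\xi)/r)=r^{-2}\phi(d(x,\xi)/r)\log_\xi x.$$
By (5), the quantity (13) equals $r^2\int\langle\nabla\varphi,\nabla H\rangle+O(r^3)$. Testing $\Delta\varphi\le K$ against the nonnegative function $\|H\|_\infty-H$ gives
$$\int\langle\nabla\varphi,\nabla H\rangle=\big\langle\Delta\varphi,\|H\|_\infty-H\big\rangle\lesssim M_r(\alpha).$$
The term in $\eta$ is treated in the same way.

(ii) Blur the two points of an optimal plan for $(\alpha,\beta)$ independently. The relative entropy does not increase. The cost increases by at most $Kr^2$, by semiconcavity and because the noise is centered. This gives one inequality.

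For the other, take $Z$ as in (i), and draw $x\sim\alpha_\xi$ and $y\sim\beta_\eta$ independently. This is a coupling of $\alpha$ and $\beta$, and again the relative entropy does not increase. Semiconcavity gives
$$\bar c(x,y)\le\bar c(Z)+\langle\nabla\bar c(Z),(\log_\xi x,\log_\eta y)\rangle+Kr^2,$$
and we conclude by (i). ∎

### A.3 Proof of Theorem 2

Write $\theta=\theta_N$. Chords and arcs agree up to third order, so every edge has geodesic length at most $h_+=h+Kh^3$. Thus $\hat d_{ij}\ge d_{ij}-Kh^2$. Since $\hat d_{ij}$ is a multiple of $h$, the lower bound in (i) follows.

**Upper bound in (i).** Condition on the targets. Outside an event of probability $e^{-\kappa N}$, the auxiliary nodes contain a Poisson process of constant intensity $\kappa N$. Fix a minimizing geodesic from $x_i$ to $y_j$. Use Fermi coordinates $(t,w)$ on the tube $0\le t\le d_{ij}$, $\|w\|\le h\sqrt\theta$. They are injective because the geodesic is minimizing, and the metric is Euclidean up to a factor $1+O(h^2\theta)$.

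Two points of the tube with $|t-t'|\le h':=h(1-3\theta)$ are adjacent, because their distance is at most
$$(1+Kh^2\theta)\,h\sqrt{(1-3\theta)^2+4\theta}\le h.$$
The $t$-coordinates of the nodes in the tube contain a Poisson process of rate $\kappa N(h\sqrt\theta)^{k-1}=\kappa/(h\theta)$.

Start from $t_0=0$. While $t_l+h'<d_{ij}$, move to the last point $t_{l+1}$ of this process before $t_l+h'$. As long as the losses $t_l+h'-t_{l+1}$ stay below $h'/2$, the inspected intervals are disjoint. The losses can therefore be coupled with i.i.d. exponential variables of mean $h\theta/\kappa$.

Let $J_0=\lceil(\operatorname{diam}\mathcal M+1)/h\rceil$. With probability at least $1-J_0e^{-\kappa/\theta}-e^{-\kappa/h}$, the first $J_0$ of these variables are all below $h'/2$ and have sum at most $K\theta$. On this event, $y_j$ is reached within $J\le J_0$ hops whenever $Jh'-K\theta\ge d_{ij}$. This holds for $J=\lceil(d_{ij}+K'\theta)/h\rceil$ with $K'$ large. By (A2), the failure probability is at most $N^{-5}$, and a union bound over $i,j$ concludes.

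**Proof of (ii).** For $y=y_j$, define the *waste* of a step $z\to z'$ as
$$h_+-d(z,y)+d(z',y)\ge0.$$
A shortest path from $x_i$ to $y$ has total waste $h_+\mathrm{SP}-d_{ij}$. Choose a constant $r_1$, smaller than the separation of the groups, such that $d(\cdot,y)$ is geodesically convex on $\mathcal B(y,2r_1)$ for every $y$. Let $J=\lfloor r_1/h_+\rfloor-1$. The path ends with distinct nodes $z_0,\dots,z_J,y$, all in $\mathcal B(y,r_1)$.

For $z$ in this ball and $z'=\exp_zu$, convexity shows that the waste is at least $h_++\langle\nabla_zd(z,y),u\rangle$. So the steps from $z$ with waste at most $th$ lie in a cap of height $th$ of the ball $\|u\|\le h_+$. This cap has volume $O(h^kt^{(k+1)/2})$. Summing over the choices of a new node $z'$ gives, for a large constant $A$,
$$\sum_{z'}\mathbb E\big[\mathbf 1_{z'\sim z}\,e^{-A\cdot\mathrm{waste}/(h\theta)}\,\big|\,z,y\big]\le KNh^k(\theta/A)^{\frac{k+1}2}=KA^{-\frac{k+1}2}\le e^{-2}.$$
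By independence, the expected number of sequences $(y,z_0,\dots,z_J)$ whose $J$ steps have total waste at most $Jh\theta/A$ is at most $N^2e^{J}e^{-2J}$. This is below $N^{-2}$, since $J\gtrsim1/h\gg\log N$. Outside this event, $h_+\mathrm{SP}\ge d_{ij}+\kappa\theta$ for all $i,j$, which gives (ii). ∎

### A.4 Proof of Lemma 3

Cover $\mathcal M$ by $O(r^{-k})=O(N)$ balls of radius $r$. The number of sample points in each doubled ball is binomial with mean $O(nr^k)$. Since $nr^k\ge\log N$, Chernoff's inequality and a union bound give $M_r(\alpha)\lesssim1$ with probability at least $1-N^{-3}$.

Let $\mathcal F_\xi$ be the class of functions $x\mapsto(\mathbf 1_{S_\xi(p,t)}(x)-t)\,q(x,\xi)$. By definition,
$$\mathrm{disc}_r(\alpha)=\int\sup_{F\in\mathcal F_\xi}\Big|\int F\,d\alpha\Big|\,d\xi.$$

We first bound the population term. Since $r/h$ is an integer, Lemma 1 gives $\int(\mathbf 1_{S_\xi(p,t)}(x)-t)\,q(\xi,x)\,dx=0$. By (5), $q(x,\xi)=(1+O(r^2))\,q(\xi,x)$. Hence, for $F\in\mathcal F_\xi$,
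$$\Big|\int Fg\,dx\Big|\le\int|g(x)-g(\xi)|\,q(x,\xi)\,dx+Kr^2g(\xi).$$
The integral of the right side over $\xi$ is $O(\omega_g(Rr)+r^2)$.

We next bound the fluctuations. The trace of $S_\xi(p,t)$ on $l$ given points is determined by the signs of $O(lr/h)$ affine functions of $(p,t)\in\mathbb R^{k+1}$. There are thus at most $(Klr/h)^{k+1}$ traces, and the stripes have VC dimension $V\lesssim\log(2r/h)\lesssim\log N$.

For a class of sets of VC dimension $V$ multiplied by a fixed function, the expected uniform deviation of the empirical means is at most $K\sqrt{V/n}$ times the $L^2$ norm of that function [14, Thms. 2.6.4 and 2.14.1]. Here $\int q(x,\xi)^2g(x)\,dx\lesssim r^{-k}$, and the term $t\,q(\cdot,\xi)$ is controlled by its variance. Therefore
$$\mathbb E\,\mathrm{disc}_r(\alpha)\lesssim\omega_g(Rr)+r^2+\sqrt{\frac{\log N}{nr^k}}.$$

Finally, $\int q(x,\xi)\,d\xi=1$, so moving one sample point changes $\mathrm{disc}_r(\alpha)$ by at most $2/n$. By McDiarmid's inequality, with probability at least $1-N^{-3}$ it exceeds its mean by at most $K\sqrt{\log N/n}$. ∎
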